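# THE COST OF ADAPTATION FOR FINITE MARKOV CHAINS WITH A DRIFTING PARAMETER

Claude

*Autonomous unpublished manuscript*

*Abstract.* A Markov chain with finitely many states and controls, irreducible under every stationary strategy, depends on an unobserved parameter that performs a reflected Brownian motion with variance $\sigma^2$ per step. The parametrization is real analytic and one-to-one, with a fixed pattern of zeros. Under a transversality condition satisfied by almost every cost function, the least long run average cost is shown to exceed that of a controller who sees the parameter by $(\kappa+o(1))\sigma$. Identifiability in closed loop is not required. The constant $\kappa$ is the integral of the value of a Gaussian bandit problem over the surface where the optimal strategy switches.

*Key words and phrases*: adaptive control, dual control, controlled Markov chains, time-varying parameters, restless bandits.

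**1. Introduction.** The self-tuning controller of Mandl [18] treats its current parameter estimate as the truth. It can fail when the controls it selects do not discriminate between parameter values [7]. The usual remedies are to bias the estimate [15] or to randomize the control, and Borkar [6] gave a fully recursive, $\varepsilon$-optimal scheme of the second kind. In all this work the parameter is constant, so learning is a transient which the average cost does not register. A principal use of recursive schemes, however, is to follow a parameter that moves. Learning then never ends and has a price per unit time. Finding the least price is the dual control problem of Feldbaum [10], whose state is the whole conditional law of the parameter.

We determine this price to first order for finite control sets and slow Brownian drift. The chain is irreducible under each stationary strategy, the parametrization is analytic and one-to-one with a fixed pattern of zeros, and ties between strategies are transversal. If the parameter has variance $\sigma^2$ per step, the least excess cost $R(\sigma)$ satisfies

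$$\lim_{\sigma\to0}\frac{R(\sigma)}{\sigma}=\kappa:=\frac1{|A|}\int_\Gamma\gamma\,d\mathcal H. \tag{1.1}$$

Here $A$ is the parameter set, $|A|$ is its volume, $\Gamma$ is the set where the optimal strategy is not unique, and $\mathcal H$ is surface measure. The density $\gamma$ is the value of a Gaussian problem specified by cost gradients and Fisher information matrices. The constant is finite, and it is positive unless one strategy is optimal for all parameter values. In particular, the failure of closed loop identifiability does not change the order of the loss, even by a logarithm. We obtain a closed form for $\gamma$ only when the tied strategies are equally informative.

The closest earlier work is that of Slivkins and Upfal [19] on bandits with Brownian mean rewards. When only rewards are observed, they have an upper bound of order $\sigma$ up to logarithms and a lower bound of order $\sigma^2$. Corollary 6.1 gives the exact asymptotics for Bernoulli rewards. Worst case regret under a variation budget has been bounded in order of magnitude for Markov chains [8] and linear systems [17]. Exact constants are known for a *constant* parameter in several settings, e.g. [12], [21], as are Gaussian limits of bandit problems over a fixed horizon [1], [14].

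We use the occupation measure argument of [6, Lemma 3.5], the wide sense controls of [11] and approximations of the kind found in [16]. Our screening of controls at geometric scales adapts the elimination methods of [2], [3]. The main new difficulty is that the lower bound reveals the parameter to the controller from time to time, which no real controller can imitate. We remove this advantage by a superadditivity argument.

Section 2 contains the model and the definition of $\gamma$. Section 3 studies the Gaussian problem, and Section 4 proves the lower bound. Section 5 constructs a scheme with loss $O(\sigma)$, which Section 6 refines to attain the constant. An appendix supplies some geometric facts and routine approximations.

**2. Preliminaries.** Let $S=\{1,\dots,d\}$ be the state space, $D_i$ the finite set of controls in state $i$, and $Z=\{(i,u):u\in D_i\}$. The cost of a pair $z\in Z$ is $k(z)$. Let $A\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $\mu$ be the uniform law on $A$. Each transition probability $p(z,j,\cdot)$ is real analytic near $A$, and is either identically zero or strictly positive on $A$.

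A *stationary strategy* (SS) is an element $\xi$ of $\prod_iD_i$. As in [6], the chain is assumed irreducible under every SS. For a fixed parameter $\theta$, let $\widehat\pi^\theta\{\xi\}$ be the stationary law of the state-control pair, $J(\xi,\theta)$ the average cost, and $\beta(\theta)=\min_\xi J(\xi,\theta)$. Let $V(\cdot,\theta)$ solve the dynamic programming equation [5], with $V(1,\theta)=0$. The *gap* of $z=(i,u)$ is

$$\Delta(z,\theta)=k(z)+\sum_jp(z,j,\theta)V(j,\theta)-V(i,\theta)-\beta(\theta)\ge0,$$

and

$$J(\xi,\theta)-\beta(\theta)=\sum_z\widehat\pi^\theta\{\xi\}(z)\Delta(z,\theta).\tag{2.1}$$

The stationary state probabilities are bounded away from zero. Hence the set $\Xi(\theta)$ of optimal SS consists of those using only pairs from $O(\theta)=\{z:\Delta(z,\theta)=0\}$. As functions of a transition array near $\{p(\cdot,\cdot,\theta):\theta\in A\}$ with the same zeros, $V$ and $\Delta$ are continuous selections from finitely many smooth functions, and so are Lipschitz. This remains true if some controls are deleted. Below, $C,c>0$ denote constants that may change from line to line.

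Let $\Theta$ be stationary Brownian motion in $A$ with normal reflection [20], and put $\theta_n=\Theta(\sigma^2n)$. This process is reversible with marginal $\mu$ [4]. By convexity, reflection does not increase the distance to the starting point. Thus

$$P\Big(\max_{|n'-n|\le N}|\theta_{n'}-\theta_n|>t\Bigm|\theta_n\Big)\le Ce^{-ct^2/(\sigma^2N)}.\tag{2.2}$$

A *control strategy* (CS) chooses $u_n$, possibly at random, from the states $X_0,\dots,X_n$ and the earlier controls. It may depend on $\sigma$. Write $z_n=(X_n,u_n)$. Given $\Theta$ and $z_0,\dots,z_n$, the state $X_{n+1}$ has law $p(z_n,\cdot,\theta_n)$. Define

$$R(\sigma)=\inf_{\rm CS}\ \limsup_{N\to\infty}\frac1N\sum_{n<N}Ek(z_n)-\int\beta\,d\mu .$$

Let $\Gamma=\{\theta\in A:|\Xi(\theta)|\ge2\}$, and let $\mathcal H$ be $(m-1)$-dimensional Hausdorff measure. We make two assumptions.

(A1) The map $\theta\mapsto p(\cdot,\cdot,\theta)$ is one-to-one on $A$.

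(A2) If $\theta\in A$ and $\xi,\xi'\in\Xi(\theta)$ differ in exactly one state, then $\nabla J(\xi,\theta)\ne\nabla J(\xi',\theta)$. Also, $\mathcal H(\Gamma\cap\partial A)=0$.

Assumption (A1) is the weak identifiability condition of [6]. It allows the optimal controls to carry no information at all. Assumption (A2) holds for Lebesgue-a.e. cost vector $k$, as shown in the appendix.

Call $\vartheta\in\Gamma\cap\operatorname{int}A$ *regular* if the following hold near $\vartheta$: $\Gamma$ is an analytic hypersurface, $O=O(\cdot)$ is constant on $\Gamma$, and the restriction to $\Gamma$ of $p_O(\cdot)=(p(z,j,\cdot))_{z\in O,j\in S}$ has constant rank. Let $\Gamma^+$ be defined like $\Gamma$ on a sufficiently small compact neighbourhood of $A$, and put $\rho(\theta)=1\wedge\operatorname{dist}(\theta,\Gamma^+)$. The next lemma is also proved in the appendix.

LEMMA 2.1. (i) *$\mathcal H$-almost every point of $\Gamma$ is regular.*

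(ii) *If $\Delta(z,\theta)>0$, then $\rho(\theta)\le C\Delta(z,\theta)$.*

(iii) *$\mu(\rho\le t)\le Ct$. For compact $\Gamma'\subset\Gamma\cap\operatorname{int}A$, as $t\to0$,*

$$\mu(\rho\le t,\ \operatorname{dist}(\cdot,\Gamma')>t)\le2t\,\mathcal H(\Gamma\setminus\Gamma')/|A|+o(t).$$

LEMMA 2.2. *Uniformly over all CS,*

$$\Big|\frac1N\sum_{n<N}E[k(z_n)-\beta(\theta_n)-\Delta(z_n,\theta_n)]\Big|\le\frac CN+o(\sigma).$$

Proof. The $n$th term equals $E[V(X_n,\theta_n)-V(X_{n+1},\theta_n)]$. The sum telescopes if the last $\theta_n$ is replaced by $\theta_{n+1}$. Given $\theta_n$, the variables $\theta_{n+1}$ and $X_{n+1}$ are independent, so the replacement changes each term by at most

$$\sum_j\int\big|E[V(j,\theta_1)\mid\theta_0=\theta]-V(j,\theta)\big|\,\mu(d\theta).$$

The integrand is at most $C\sigma$. It is $o(\sigma)$ at interior points where $V$ is differentiable, hence a.e. Apply dominated convergence. ∎

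The same proof applies to a controller who sees $\theta_n$, whose optimal cost is therefore $\int\beta\,d\mu+o(\sigma)$. From now on we need only estimate expected gaps.

Fix a regular $\vartheta$ with unit normal $\nu$. For $\xi\in\Xi=\Xi(\vartheta)$ put

$$I(z)=\sum_j\frac{\nabla p\,\nabla p^T}{p}(z,j,\vartheta),\qquad I_\xi=\sum_z\widehat\pi^\vartheta\{\xi\}(z)I(z),$$

$$s_\xi=\langle\nabla J(\xi,\vartheta),\nu\rangle,\qquad f_\xi(x)=\max_{\xi'\in\Xi}(s_\xi-s_{\xi'})\langle\nu,x\rangle,$$

omitting terms with $p=0$. The strategies in $\Xi$ tie along $\Gamma$. Therefore, as $\varepsilon\to0$,

$$J(\xi,\vartheta+\varepsilon x)-\beta(\vartheta+\varepsilon x)=\varepsilon f_\xi(x)+o(\varepsilon),\tag{2.3}$$

locally uniformly in $x$. For a probability vector $\alpha$ on $\Xi$, write $I_\alpha=\sum\alpha(\xi)I_\xi$ and $f_\alpha=\sum\alpha(\xi)f_\xi$.

In the *Gaussian problem*, $B$ is an unobserved Brownian motion in $\mathbb R^m$ started at $x$, and $W$ is an independent Brownian motion. The observation and the loss are

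$$dY=I_{\alpha(t)}B(t)\,dt+I_{\alpha(t)}^{1/2}\,dW,\qquad L=\int_0^Tf_{\alpha(t)}(B(t))\,dt.$$

A *rule* holds $\alpha$ constant on the intervals of a finite partition of $[0,T]$. It draws each value from a finite list, with probabilities that are Borel functions of the earlier values and of the increments of $Y$ over the earlier intervals. The rule is *continuous* if these functions are continuous. Set

$$v(T,r)=\inf_{\rm rules}E_{r\nu}L,\qquad\overline v(T)=\int_{\mathbb R}v(T,r)\,dr,\qquad\gamma(\vartheta)=\sup_{T>0}\frac{\overline v(T)}T .$$

By Lemma A.1(ii), $\gamma$ is Borel on the regular set. This defines the constant $\kappa$ in (1.1).

**3. The Gaussian problem.** Let $\overline I$ be the average of the $I_\xi$. Its range contains $\nu$. Indeed, if $\overline Ix=0$, then $p_O$ and hence every $J(\xi,\cdot)$, $\xi\in\Xi$, has zero derivative in the direction $x$. By (A2) the $s_\xi$ are not all equal, so $\langle\nu,x\rangle=0$. Negative powers of a matrix will be taken on its range.

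LEMMA 3.1. (i) *The optimal loss from $x$ is $v(T,\langle\nu,x\rangle)$. The function $\overline v$ is superadditive, and $\overline v(T)/T\to\gamma$.*

(ii) *Replacing every $I_\xi$ by $\lambda I_\xi$ replaces $\gamma$ by $\lambda^{-1/2}\gamma$.*

(iii) *If $I_\xi\preceq Q$ for all $\xi$, then*

$$\gamma\ge\tfrac12(\max s_\xi-\min s_\xi)\,\nu^TQ^{-1/2}\nu>0,$$

*with equality in the first inequality if all $I_\xi$ equal $Q$.*

Proof. (i) A known shift $y\perp\nu$ leaves $f_\xi$ unchanged, and is removed by subtracting $I_\alpha y\,dt$ from $dY$. Conditionally on the full past at time $T$, including that of $B$, the continuation of a rule is a rule. Hence

$$v(T+T',r)\ge v(T,r)+E_{r\nu}v(T',\langle\nu,B(T)\rangle).\tag{3.1}$$

Integrate over $r$ and use Fekete's lemma.

(ii) Substitute $B(t)=\lambda^{-1/4}B'(\lambda^{1/2}t)$.

(iii) An observer whose information matrix is always $Q$ can simulate $Y$ by a linear transformation and added noise. The Kalman–Bucy error $w$ of this observer in the direction $\nu$ is independent of the estimate and has variance $\nu^TQ^{-1/2}\tanh(tQ^{1/2})\nu$. The best choice is an extreme $s_\xi$, according to the sign of the estimate of $\langle\nu,B(t)\rangle$. Integration over $r$ makes that estimate Lebesgue distributed, so the integrated loss rate is $(\max s_\xi-\min s_\xi)Ew^2/2$. Let $t\to\infty$. If all $I_\xi=Q$, rules on fine partitions approximate this strategy. ∎

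The definition of $\gamma$ lets the rule depend on the starting point. We now show that a single rule does nearly as well, provided large losses are truncated. Section 6 will enforce the truncation.

THEOREM 3.1. *Suppose $\gamma<\infty$ and let $\delta,K>0$. There are $\eta\in(0,1/24)$ and $T_0$ such that for every $T\ge T_0$ some continuous rule satisfies*

$$\int_{|r|\le K\sqrt T}\ \sup_{y\perp\nu,\ |y|\le K\sqrt T}E_{r\nu+y}\big[L\wedge T^{1/2+6\eta}\big]\,dr\le(\gamma+\delta)T.\tag{3.2}$$

*The numbers $\eta,T_0$ depend only on $\delta,K,m$ and upper bounds for $\gamma$, $|s_\xi|$, $\|I_\xi\|$ and $\|\overline I^{-1}\|$.*

Proof. The component of $B$ in $\ker\overline I$ affects neither $Y$ nor $L$, so we may assume $\overline I$ invertible. Since $0\le\overline v(t)\le\gamma t$, for large $T$ there is $T'\in[T,T+\sqrt T]$ with $\overline v(T'+1)-\overline v(T')\le2\gamma\sqrt T$. By (3.1),

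$$g(r):=v(T'+1,r)-E_{r\nu}v(T',\langle\nu,B(1)\rangle)\ge0,\qquad\int g\,dr\le2\gamma\sqrt T.\tag{3.3}$$

Begin with uniform $\alpha$ for a time $t_0\le1$. This contributes at most $CK^2t_0T$ to (3.2), and we fix $t_0$ so that this is at most $\delta T/2$. Put

$$\widehat x=\overline I^{-1}Y(t_0)/t_0,\qquad\widehat r=\langle\nu,\widehat x\rangle,\qquad w=B(t_0)-\widehat x.$$

The pair $(\widehat x-B(0),w)$ is centred Gaussian, with a law independent of $B(0)$ and $T$.

Now reset the clock. If $|\widehat r|\le2K\sqrt T$, use a rule that is within 1 of optimal for the horizon $T'+1$ and the starting point $\widehat x$. By Lemma A.1(i), finitely many rules and their tangential shifts suffice for this, so the whole procedure is a rule. The event $|\widehat r|>2K\sqrt T$ has probability $O(e^{-cT})$ and can be ignored.

Condition on $\widehat x,w$. The true starting point is $\widehat x+w$. The process $B(t)-(1-t)^+w$ starts at $\widehat x$ and equals $B$ after time 1, and substituting it for $B$ changes the loss by at most $C|w|$. By Girsanov's theorem, the joint law of this process and $(Y,\alpha)$ has a density $\Lambda$ with respect to $P_{\widehat x}$. This density is measurable with respect to the full past $\mathcal G_1$ at time 1, and $E_{\widehat x}\Lambda^2\le e^{C|w|^2}$.

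Write $L'$ for the loss after the reset. As in (3.1),

$$E_{\widehat x}[L'\mid\mathcal G_1]=v(T',\langle\nu,B(1)\rangle)+G,\qquad G\ge0,\qquad E_{\widehat x}G\le g(\widehat r)+1.$$

Let $b=T^{1/2+6\eta}$. Use Jensen's inequality and split according to whether $\Lambda\le T^{1/4}$. This gives

$$\begin{aligned}E_{\widehat x+w}[L'\wedge b]\le{}&C|w|+E_{\widehat x+w}v(T',\langle\nu,B(1)\rangle)\\&+T^{1/4}(g(\widehat r)+1)+b\big(1\wedge e^{C|w|^2}T^{-1/4}\big).\end{aligned}$$

Average over $(\widehat x,w)$ and integrate over $|r|\le K\sqrt T$. The resulting bounds do not depend on $y$. The first term contributes $O(\sqrt T)$, and the second at most $\overline v(T')\le\gamma(T+\sqrt T)$. By (3.3), the third contributes $O(T^{3/4})$.

For the fourth term, choose $\lambda\in(0,1)$ with $Ee^{\lambda C|w|^2}\le2$ and use $1\wedge t\le t^\lambda$. Its contribution is $O(T^{1+6\eta-\lambda/4})$, which is $o(T)$ for $\eta=\lambda/25$. Finally, stop the rule at total time $T$ and make it continuous by Lemma A.1(ii). ∎

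**4. The lower bound.** Henceforth $\varepsilon=\sqrt\sigma$ and $\tau_0=\lceil\varepsilon^{-2}\rceil$. For an integer $T$, divide time into *windows* of $T\tau_0$ steps. The *scaled loss* of a set of steps is $\varepsilon$ times the sum of their gaps.

LEMMA 4.1. *Let $\vartheta$ be regular and $\theta_0=\vartheta+\varepsilon r\nu$. For any initial states and CS, which may depend on $\varepsilon$, the scaled loss $L^\varepsilon$ of the first window satisfies $\liminf_{\varepsilon\to0}EL^\varepsilon\ge v(T,r)$.*

Proof. Pass to a sequence attaining the lower limit, which we may suppose finite. Outside an event of vanishing probability, $\theta_n=\vartheta+\varepsilon B(\varepsilon^2n)$ in the window, where $B$ is a Brownian motion started at $r\nu$.

Let $P^0$ be the law under which the CS is applied to a chain with constant parameter $\vartheta$, independent of $\Theta$. Then $EL^\varepsilon=E^0[\Lambda^\varepsilon L^\varepsilon]$, where

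$$\Lambda^\varepsilon=\prod_{n<T\tau_0}\frac{p(z_n,X_{n+1},\theta_n)}{p(z_n,X_{n+1},\vartheta)}.$$

Define

$$Y^\varepsilon(t)=\varepsilon\sum_{n<t\tau_0}\nabla\ln p(z_n,X_{n+1},\vartheta),\qquad N_z^\varepsilon(t)=\varepsilon^2\#\{n<t\tau_0:z_n=z\}.$$

Under $P^0$, $Y^\varepsilon$ is a martingale with jumps $O(\varepsilon)$ and predictable bracket $\sum_zI(z)N_z^\varepsilon$. Along a subsequence, $(Y^\varepsilon,N^\varepsilon)$ therefore converges in law to a pair $(Y,N)$, independent of $B$. Here $N$ is Lipschitz and $Y$ is a continuous martingale with bracket $\sum_zI(z)N_z$.

Taylor's formula and the law of large numbers for martingales give

$$\ln\Lambda^\varepsilon=\int_0^TB\cdot dY^\varepsilon-\frac12\sum_z\int_0^TB^TI(z)B\,dN^\varepsilon_z+o(1)$$

in probability. Approximating $B$ by step functions, we see that $\Lambda^\varepsilon$ converges jointly with the other variables to the corresponding exponential $\Lambda>0$. It follows that $N_z=0$ for $z\notin O(\vartheta)$, since otherwise $E^0[\Lambda^\varepsilon L^\varepsilon]\to\infty$.

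Next, the martingales $\varepsilon^2\sum_n(1\{X_{n+1}=j\}-p(z_n,j,\vartheta))$ tend to zero. As in [6, Lemma 3.5], the derivative $\dot N(t)$ therefore satisfies the balance equations for a.e. $t$. It is thus a mixture $\sum_{\xi\in\Xi}\alpha(t)(\xi)\widehat\pi^\vartheta\{\xi\}$ (see [5]), and $\alpha$ can be chosen progressively measurable.

For $z\in O(\vartheta)$, the functions $\Delta(z,\vartheta+\varepsilon\,\cdot)/\varepsilon$ are uniformly Lipschitz, so they converge locally uniformly along a further subsequence. By (2.1) and (2.3), $L^\varepsilon$ then converges jointly to $L=\int_0^Tf_\alpha(B)\,dt$. Fatou's lemma and Lemma A.1(iii) give $\liminf EL^\varepsilon\ge E^0[\Lambda L]\ge v(T,r)$. ∎

THEOREM 4.1. *Under* (A2), $\liminf_{\sigma\to0}R(\sigma)/\sigma\ge\kappa$.

Proof. For each $\sigma$ take any CS and any window. Condition on the full past at the start of the window, where the parameter has law $\mu$. Near a compact set $\Gamma'$ of regular points, use coordinates $\theta=\vartheta+\varepsilon r\nu(\vartheta)$ with $|r|\le K$. In these coordinates,

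$$d\mu=(1+o(1))\,\varepsilon\,dr\,d\mathcal H(\vartheta)/|A|.\tag{4.1}$$

The mean gap per step is $(1+o(1))\varepsilon EL^\varepsilon/T$. By Lemma 4.1 and Fatou's lemma, its ratio to $\sigma=\varepsilon^2$ has lower limit at least

$$\frac1{|A|T}\int_{\Gamma'}\int_{-K}^Kv(T,r)\,dr\,d\mathcal H .$$

Let $K\to\infty$, exhaust the regular set, and then let $T\to\infty$. Lemmas 2.2 and 3.1(i) complete the proof. ∎

**5. Screening the controls.** Randomizing the control with a fixed probability, as in [6], tests all controls equally often. Here a control is tested at a rate that falls with its gap.

Fix $\delta\in(0,1/2)$. Divide time into *frames* of $\lceil1/\varepsilon\rceil$ steps. The first $\lceil\delta/\varepsilon\rceil$ steps of each frame are *reserved*, and the others are *free*. We use *levels* $l=l_0,\dots,l_1$, where $l_0$ is a large constant and $l_1$ is the least integer with $4^{l_1}\ge\varepsilon^{-3/4}$. Level $l$ has accuracy, period length and sample size

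$$\varepsilon_l=4^l\varepsilon,\qquad\tau_l=8^l\tau_0,\qquad N_l=\lceil8^{-l}\tau_0\rceil.$$

Let $C_0$ be a Lipschitz constant for gaps as functions of the transition array in the maximum norm, valid for all restrictions of the control sets. In each of its periods, level $l$ acts as follows.

1. It takes the *list* of pairs currently in force at level $l+1$, or all of $Z$ if $l=l_1$. It *requests* $N_l$ transitions from each of these pairs.
2. At the end of the period, it solves the dynamic programming equation restricted to these pairs, using the observed transition frequencies.
3. The pairs whose computed gap is at most $(C_0+1)\varepsilon_l$ form its own list, in force during the next period.

If the samples are incomplete or their zeros differ from those of $p$, no pair is removed. Initially all lists equal $Z$, and we disregard the first $3\tau_{l_1}$ steps. Every list contains a pair for each state.

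At a reserved step, a pending request for the current state is served if there is one, with lower levels having priority. The *default* control in a state is any control on the list of level $l_0$.

Call a period of level $l$ *good* if all its requests are served and all its frequencies are within $\varepsilon_l$ of the corresponding $p(z,j,\theta_n)$, for every $n$ in that period and the next two. Say that level $l$ *fails at $n$* if one of its periods beginning in $(n-3\tau_l,n]$ is not good.

LEMMA 5.1. *Let $l_0$ be large, given $\delta$, and let $\varepsilon$ be small. The following hold whatever controls are used at steps serving no request.*

(i) *$P(\text{level }l\text{ fails at }n\mid\theta_{n'})\le Ce^{-c2^l}$ for all $n,n'$.*

(ii) *Suppose no level $\ge l$ fails at $n$. Then the list of level $l$ in force at $n$ contains every $z$ with $\Delta(z,\theta_n)\le\varepsilon_l$. Every $z$ on a list of level $\le l$ in force at $n$ satisfies*

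$$\Delta(z,\theta_n)\le\chi_l(\theta_n):=C_1\varepsilon_l\,1\{\rho(\theta_n)\le C_2\varepsilon_l\},$$

*where $C_1\ge1$ and $C_2$ depend only on the model.*

Proof. (i) Let $\emptyset\ne F\subsetneq S$. Some state outside $F$ leads into $F$ with positive probability under all its controls, since otherwise some SS would make $S\setminus F$ closed. By induction, any given state is hit within $d$ steps with probability at least $c$, whatever the controls and parameters.

Given $\Theta$, each state is therefore visited at no fewer than $c\delta\tau_l$ reserved steps of a period, except with probability $Ce^{-c\delta\tau_l}$. Levels $\le l$ make at most $C64^{-l_0}\tau_l$ requests in that period. So all of them are served if $l_0$ is large.

Azuma's inequality bounds the conditional probability of a sampling error above $\varepsilon_l/2$ by $Ce^{-cN_l\varepsilon_l^2}$. By (2.2) and the Markov property in either time direction, the probability that $p(\cdot,\cdot,\theta_n)$ moves by more than $\varepsilon_l/2$ in three periods is at most $Ce^{-c\varepsilon_l^2/(\sigma^2\tau_l)}$, given $\theta_{n'}$. Both bounds are at most $Ce^{-c2^l}$.

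(ii) A list in force at $n$ was obtained from $Z$ by successive deletions at levels $l_1,l_1-1,\dots$ The deletion at level $l'$ used a period beginning after $n-2\tau_{l'}(1+1/8+\dots)>n-3\tau_{l'}$. That period is therefore good if $l'\ge l$.

Argue by downward induction on $l'\ge l$. The list received by level $l'$ contains every pair with gap at most $\varepsilon_{l'}$, and in particular contains $O(\theta_n)$. Restriction to it thus leaves the true gaps unchanged, and the computed gaps are within $C_0\varepsilon_{l'}$ of them. So pairs with gap at most $\varepsilon_{l'}$ are kept, and those kept have gap at most $(2C_0+1)\varepsilon_{l'}$. The indicator in $\chi_l$ comes from Lemma 2.1(ii). ∎

Define the *overhead* at step $n$ to be $\Delta(z_n,\theta_n)$ if a request is served, $(\Delta(z_n,\theta_n)-\chi_{l_0}(\theta_n))^+$ if the default is used, and zero otherwise.

LEMMA 5.2. *The long run average expected overhead is at most $C4^{-l_0}\sigma+o(\sigma)$.*

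Proof. Failures of level $l_1$ have probability $o(\sigma)$. Its requests occupy a fraction $O(64^{-l_1})=o(\sigma)$ of the time. We may ignore both.

Suppose $l<l_1$ is the highest level failing at $n$. Then the default and all requests of levels $\le l$ have gap at most $\chi_{l+1}(\theta_n)$. By Lemmas 2.1(iii) and 5.1(i), these cases contribute at most $C\sigma\sum_{l\ge l_0}16^le^{-c2^l}$.

Every other request of a level $l$ has gap at most the maximum of $\chi_{l+1}(\theta_n)$ over its period. By (2.2) and Lemma 2.1(iii), this maximum has mean at most $C\varepsilon_l^2$. Such requests thus cost at most $C\varepsilon_l^2N_l/\tau_l\le C4^{-l}\sigma$ per step. Sum over $l\ge l_0$. ∎

THEOREM 5.1. *Under* (A2), *the CS that uses the default whenever no request is served has excess cost $O(\sigma)$. Consequently $\kappa<\infty$, and $\gamma<\infty$ a.e.*

Proof. We have $E\chi_{l_0}(\theta_n)\le C16^{l_0}\sigma$. Combine this with Lemmas 2.2 and 5.2, and then apply Theorem 4.1. ∎

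**6. Asymptotic optimality.** Screening costs little when $l_0$ is large, but the default is wasteful close to $\Gamma$. There we replace it by the rule of Theorem 3.1. The constants are chosen in the following order.

Given $\delta$, take $l_0$ as in Lemma 5.1, with $4^{-l_0}\le\delta$. By Lusin's theorem, there are $K\ge1$ and a compact set $\Gamma'$ of regular points, on which $\gamma$ and $\|\overline I^{-1}\|$ are finite and continuous, such that

$$16^{l_0}\big(\mathcal H(\Gamma\setminus\Gamma')+K^{-2}\big)<\delta.\tag{6.1}$$

Let $K'$ be a large multiple of $K$, depending on $\Gamma'$ as specified in the proof of Lemma 6.2. Apply Theorem 3.1 with $K'$ in place of $K$ and with information matrices $(1-\delta)I_\xi$. One value of $\eta$ and all large integers $T$ serve throughout $\Gamma'$. Fix such a $T$.

By Lemmas 3.1(ii) and A.1(ii), the rule chosen at a point satisfies (3.2) at all nearby $\vartheta\in\Gamma'$, with right side

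$$\big((1-\delta)^{-1/2}\gamma(\vartheta)+2\delta\big)T.\tag{6.2}$$

Shrink $\Gamma'$, preserving (6.1), to a finite union of disjoint compact *patches*, each served by one rule. Let $l_*$ and $l_\eta$ be the least levels with $4^{l_*}\ge K\sqrt T$ and $4^{l_\eta}\ge T^\eta$, and put $b=T^{1/2+5\eta}$.

Screening runs at all times, and its requests are served as before. The remaining steps of each window are controlled as follows.

1. *Start.* At the beginning of the window, look for $\widehat\vartheta\in\Gamma'$ with two properties. First, $O(\widehat\vartheta)$ is the list of level $l_*$. Second, for $l=l_*$ and $l=l_1$, the frequencies behind the list of level $l$ are within $2\varepsilon_l$ of $p(\cdot,\cdot,\widehat\vartheta)$. If there is no such point, use the default throughout the window.
2. *Run.* Otherwise run the rule of the patch containing $\widehat\vartheta$, with $\tau_0$ steps per unit time. In each frame apply an SS drawn independently from the current $\alpha$. For $Y$, use the sum of $\varepsilon\nabla\ln p(z_n,X_{n+1},\widehat\vartheta)$ over the free steps.
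3. *Stop.* Charge each control of the run $\varepsilon\varepsilon_l$, where $l\ge l_\eta$ is the highest level whose list omits it. Charge nothing if there is no such level. When the total charge is about to exceed $b$, revert to the default for the rest of the window.

Call a window *clean* if no level $\ge l_\eta$ fails during it and the parameter moves by at most $\sqrt\varepsilon$ in it. Let $\theta$ denote the parameter at the start of the window.

LEMMA 6.1. *For large $T$, the windows that are not clean or have no run contribute at most $C\delta\sigma+o(\sigma)$ to the mean gap per step, in addition to the overhead.*

Proof. A movement above $\sqrt\varepsilon$ or a failure of level $l_1$ has probability $o(\sigma)$. Suppose that the highest failing level is $l\in[l_\eta,l_1)$. This has probability at most $CTe^{-c2^l}$, given the parameter at any one time.

If a run starts, its pairs have gap at most $Ct_l$ at $\theta$, where $t_l=\varepsilon_{l+1}\vee\varepsilon_{l_*}$. Two of them share a state, so $\rho(\theta)\le Ct_l$. Their later gaps are at most $C(t_l+|\theta_n-\theta|)$. By Lemma 2.1(iii), (2.2) and the Cauchy–Schwarz inequality, these runs contribute at most

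$$C\sum_{l\ge l_\eta}t_l^2\sqrt T\,e^{-c2^l}\le C\sigma K^2T^{3/2}\sum_{l\ge l_\eta}16^le^{-c2^l}.$$

Since $2^{l_\eta}\ge T^{\eta/2}$, this is below $\delta\sigma$ for large $T$. So is the contribution of $\chi_{l_0}(\theta_n)$ in these windows, which is at most $C16^{l_0}\sigma Te^{-c2^{l_\eta}}$.

Now consider a clean window with $\operatorname{dist}(\theta,\Gamma')\le c\varepsilon_{l_*}$, where $c$ is small. Let $\widehat\vartheta$ be a nearest point of $\Gamma'$. At $\theta$, the pairs of $O(\widehat\vartheta)$ have gap at most $\varepsilon_{l_*}$, while the other gaps are bounded away from zero. By Lemma 5.1(ii) and the accuracy of good periods, $\widehat\vartheta$ passes the starting test.

Hence in a clean window without a run, $\chi_{l_0}(\theta_n)$ can be nonzero in only two ways. Either $\theta_n$ is within $C_2\varepsilon_{l_0}$ of $\Gamma^+$ but not of $\Gamma'$, or $|\theta_n-\theta|\ge cK\sqrt T\varepsilon/2$. By Lemma 2.1(iii), (2.2) and (6.1), these cases contribute at most $C\delta\sigma+o(\sigma)$. ∎

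LEMMA 6.2. *For large $T$, the clean windows with a run contribute at most $(1+C\delta)(\kappa+C\delta)\sigma+o(\sigma)$ to the mean gap per step, in addition to the overhead.*

Proof. We first show that stopping truncates the loss. Couple the run with a copy that is never stopped. Let $L^\varepsilon$ be the scaled loss of that copy, excluding requests, and put $U=\varepsilon\sum_n\chi_{l_\eta}(\theta_n)$, summed over the window.

In a clean window the pairs of the run have gap $O(\sqrt\varepsilon)$, so they stay on the list of level $l_1$. By Lemma 5.1(ii), the scaled loss of a step is at least its charge, and at most $4C_1$ times its charge plus $\varepsilon\chi_{l_\eta}(\theta_n)$. In particular, stopping implies $L^\varepsilon>b$. Defaults after stopping cost at most $U$. Apart from requests, the scaled loss of the window is therefore at most

$$L^\varepsilon\wedge(4C_1b+U)+U1\{L^\varepsilon>b\}\le(1+\delta)\big(L^\varepsilon\wedge T^{1/2+6\eta}\big)+\frac{CU^2}{\delta^2b}.\tag{6.3}$$

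The inequality follows, for large $T$, by treating $U\le\delta b$ and $U>\delta b$ separately.

Next we locate the starting point. If a run starts in a clean window, then with $O=O(\widehat\vartheta)$,

$$|p(\cdot,\cdot,\theta)-p(\cdot,\cdot,\widehat\vartheta)|\le3\varepsilon_{l_1},\qquad|p_O(\theta)-p_O(\widehat\vartheta)|\le3\varepsilon_{l_*},\qquad\rho(\theta)\le C_2\varepsilon_{l_*}.\tag{6.4}$$

These conditions depend only on the past. We bound the conditional mean of the right side of (6.3) given any past satisfying them.

By (A1), $|\theta-\widehat\vartheta|\to0$ uniformly. So $\theta=\vartheta+\varepsilon r\nu(\vartheta)$, where $\vartheta\in\Gamma$, $\operatorname{dist}(\vartheta,\Gamma')=o(1)$ and $|r|\le4C_2K\sqrt T$. Fix $\vartheta\in\Gamma'$ and $r$, and let $\varepsilon\to0$. Then $\widehat\vartheta\to\vartheta$, so eventually both lie in the same patch.

By the constant rank theorem, $p_O$ maps a neighbourhood of $\vartheta$ in $\Gamma$ onto a submanifold. Thus (6.4) implies that every subsequence has a further one along which

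$$p_O(\vartheta)-p_O(\widehat\vartheta)=\varepsilon\nabla p_O(\vartheta)y+o(\varepsilon),\qquad y\perp\nu,\quad|y|\le C'K\sqrt T.$$

Here $C'$ depends only on the model and on the set $\Gamma'$ before it was shrunk. We take $K'=(C'\vee4C_2)K$. With probability tending to one, the following holds throughout the window:

$$p_O(\theta_n)=p_O(\widehat\vartheta)+\varepsilon\nabla p_O(\vartheta)B(t)+o(\varepsilon).$$

Here $t$ is scaled time and $B(t)=y+(\theta_n-\vartheta)/\varepsilon$ is a Brownian motion started at $r\nu+y$.

Given $\Theta$ and the past, the score at a free step therefore has mean $\varepsilon I(z_n)B(t)+o(\varepsilon)$ and covariance $I(z_n)+o(1)$. Frames contain many steps but have vanishing scaled length. So the pairs used at free steps have limiting frequencies $\sum\alpha(\xi)\widehat\pi^\vartheta\{\xi\}$.

Apply the martingale central limit theorem [13] successively on the intervals of the rule. Since the rule is continuous, the joint law of $B$, the choices and the observed increments converges to that of the Gaussian problem with matrices $(1-\delta)I_\xi$.

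By (2.1), (2.3) and $y\perp\nu$, the scaled loss of the free steps converges in law to $(1-\delta)L$. Also by (2.1), every pair used by $\xi$ has gap at most $C(J(\xi,\cdot)-\beta)$. Hence the reserved steps add at most $C\delta L$ in the limit.

The time spent by $\langle\nu,B\rangle$ in $[-CT^\eta,CT^\eta]$ up to time $T$ has second moment $O(T^{1+2\eta})$. Since $U$ is bounded for fixed $T$, we get $\limsup EU^2\le CT^{1+4\eta}$. The conditional mean of the right side of (6.3) thus has upper limit at most

$$(1+C\delta)\sup_yE_{r\nu+y}\big[L\wedge T^{1/2+6\eta}\big]+C\delta^{-2}T^{1/2-\eta}.$$

Integrate using (4.1), (6.2) and Fatou's lemma for bounded functions. The last term integrates over $r$ to $O(T^{1-\eta})$, which is below $\delta T$ for large $T$. Multiplying by $\varepsilon/T$ gives the claim. ∎

THEOREM 6.1. *For the model of Section 2, under* (A1) *and* (A2),

$$\lim_{\sigma\to0}\frac{R(\sigma)}\sigma=\frac1{|A|}\int_\Gamma\gamma\,d\mathcal H<\infty.$$

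*The limit is positive unless some SS is optimal for every $\theta\in A$.*

Proof. Lemmas 2.2, 5.2, 6.1 and 6.2 give $\limsup R(\sigma)/\sigma\le\kappa+C\delta$ for every $\delta$. Theorems 4.1 and 5.1 give the reverse inequality and finiteness.

If $\kappa=0$, then $\mathcal H(\Gamma)=0$ by Lemma 3.1(iii). A closed $\mathcal H$-null set does not disconnect $\operatorname{int}A$. The optimal SS is locally constant off $\Gamma$, so one SS is optimal on a dense subset of $A$, and hence on all of $A$. ∎

COROLLARY 6.1. *Consider $m\ge2$ Bernoulli arms whose means are independent stationary reflected Brownian motions in $[q_0,q_1]\subset(0,1)$, with variance $\sigma^2$ per step. The least long run regret per step against the currently best arm is asymptotic to*

$$\gamma_*\,\sigma\binom m2(q_1-q_0)^{-m}\int_{q_0}^{q_1}\sqrt{q(1-q)}\,(q-q_0)^{m-2}\,dq,$$

*where $\gamma_*\in[1,\infty)$ is an absolute constant.*

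Proof. Let the state be the last reward, and let the cost be its negative. Then $\Delta((i,u),\theta)=\max_{u'}\theta_{u'}-\theta_u$, and (A1), (A2) hold.

At a.e. point of $\Gamma$, exactly two arms share the largest mean $q$. The Gaussian problem there has two independent arms, each observed with information $1/(q(1-q))$ while it is played. The SS that use both arms give mixtures of these two choices. By Lemma 3.1(ii), $\gamma=\gamma_0\sqrt{q(1-q)}$ for an absolute constant $\gamma_0$, and $\gamma_0\ge1/\sqrt2$ by Lemma 3.1(iii). For each pair of arms, the surface measure at level $q$ is $\sqrt2(q-q_0)^{m-2}dq$. Put $\gamma_*=\sqrt2\gamma_0$. ∎

Assumption (A1) was used only in Lemma 6.2, so the order $\sigma$ persists without it. For fixed $\delta$, the scheme keeps $O(\ln(1/\sigma))$ running sums, however long it operates. It does require knowledge of $\sigma$, and its finitely many Gaussian rules must be computed in advance.

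**Appendix.** We first check that (A2) is generic. Let $\xi,\xi'$ differ only in state $i$. The Poisson equation for $\xi$ shows that $J(\xi',\theta)-J(\xi,\theta)$ is a positive analytic multiple of $k(i,\xi'_i)-h(\theta)$, where $h$ is analytic and does not involve $k(i,\xi'_i)$. By Sard's theorem, a.e. value of $k(i,\xi_i')$ is a regular value of $h$. Only countably many level sets of $h$ meet $\partial A$ in positive $\mathcal H$-measure. Fubini's theorem now gives (A2) for a.e. $k$.

Proof of Lemma 2.1. Since $\Xi(\theta)$ is a product set, every tie between optimal SS includes one between two that differ in a single state. The gradient condition in (A2) persists on a neighbourhood of $A$, by compactness. Hence $\Gamma^+$ is covered by finitely many compact pieces of connected analytic hypersurfaces.

(i) On such a hypersurface $\Sigma$, an analytic function vanishes either identically or only on a closed null set. So at a.e. $\vartheta\in\Gamma\cap\Sigma$, all ties present at $\vartheta$ persist along $\Sigma$, and $p_O|_\Sigma$ has locally constant rank. Any tie between optimal SS near $\vartheta$ includes two members of $\Xi(\vartheta)$ differing in one state. By (A2), their tie set is locally a hypersurface. It contains $\Sigma$ and therefore coincides with it near $\vartheta$.

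(ii) We may assume that $\Delta(z,\theta)$ is small. Take $\xi\in\Xi(\theta)$, and let $\xi'$ be $\xi$ altered to use $z$. By (2.1), $J(\xi',\theta)-J(\xi,\theta)\le\Delta(z,\theta)$. By (A2) and compactness, the gradient of this difference is bounded away from zero. So the difference vanishes at a point within $C\Delta(z,\theta)$ of $\theta$. On the segment to that point, either $\xi$ stays optimal and finally ties with $\xi'$, or it first ties with another SS. In both cases the segment meets $\Gamma^+$.

(iii) For a compact $(m-1)$-rectifiable set $F$, the $t$-neighbourhood has volume $2t\mathcal H(F)+o(t)$ [9, 3.2.39]. Apply this to $\Gamma'$ and to the part of $\Gamma^+$ within distance $t'$ of $A$. Subtract, and let $t'\to0$. ∎

LEMMA A.1. *Fix the horizon $T$ in the Gaussian problem.*

(i) *As the rule varies, the functions $x\mapsto E_xL$ are locally equicontinuous.*

(ii) *Any rule can be approximated by continuous rules so that the law of $(B,\alpha)$ converges in total variation and $E_xL$ converges, uniformly for bounded $x$. For a continuous rule, the law and the mean of $L$ depend continuously on $x$ and on $(I_\xi,s_\xi,\nu)$.*

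(iii) *Let $\alpha$ be progressively measurable, and let $Y$ be a continuous martingale for the same filtration, with bracket $\int I_\alpha\,dt$. Let $B$ be an independent Brownian motion started at $r\nu$, and put*

$$\Lambda=\exp\Big(\int_0^TB\cdot dY-\frac12\int_0^TB^TI_\alpha B\,dt\Big).$$

*Then $E[\Lambda L]\ge v(T,r)$.*

Proof. We use two facts. First, $L\le CT\sup|B|$. Second, by Girsanov's theorem and Pinsker's inequality, replacing the path $B$ in the observation equation by $B'$ changes the conditional law of $(Y,\alpha)$ by at most $C(\int|B-B'|^2dt)^{1/2}$ in total variation. Together with the Lipschitz property of $f_\xi$, these give (i).

(ii) Work under the law in which $Y$ has no drift. By Lusin's theorem, the finitely many Borel functions defining the rule can be replaced by continuous ones, with an arbitrarily small total variation change in the law of the choices and increments. Given $B$, the likelihood ratio is the same function of these variables for both rules, and has second moment at most $\exp(C\int|B|^2dt)$. The Cauchy–Schwarz inequality and dominated convergence give the approximation. The continuity assertion follows by applying the continuous mapping theorem one interval at a time.

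(iii) On an extension of the probability space, write $Y=\int I_\alpha^{1/2}dW$. Approximate $\alpha$ in $L^1(dt\,dP)$ by adapted step processes with finitely many values. The resulting $\Lambda$ and $L$ converge in probability. Since $E[\Lambda\mid B]=1$ in every case, Scheffé's lemma and the first fact show that the costs converge. So we may assume that $\alpha$ is such a step process.

Refine its partition, and replace $B$ in $\Lambda$ by the corresponding step approximation. By the two facts, this changes the cost by $o(1)$ as the mesh tends to zero, uniformly in $\alpha$. The modified cost depends only on the joint law of the values of $\alpha$ and the increments of $Y$. Given the earlier values and increments and the current value of $\alpha$, each increment is centred Gaussian with covariance $I_\alpha$ times the interval length. Hence this joint law is generated by a rule. Restoring $B$ for that rule changes the cost by $o(1)$ again, and the result is at least $v(T,r)$. ∎
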